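\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Multiplayer Contextual Bandits with Asymmetry in Contexts:\\ A Sharp Secret-Key Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiplayer information asymmetric contextual bandits, cooperating players may be unable to see each other's actions or rewards, but they are assumed to see exactly the same contexts. We determine what happens when each player sees the contexts with a private error of size at most $\eps$. Against an adaptive adversary, every $\eps>0$ makes coordination consume shared secret randomness. For $m$ players with $K$ actions each and a key of $\rho$ nats per round, we give an exact formula for the minimax regret per round as $T\to\infty$ and then $\eps\to0$. It vanishes if and only if $\rho\ge(m-1)\log K$. Without a key the regret is at least $(1-K^{1-m})T$, even if the reward parameter is known and the players may talk in public between rounds. Above the threshold, the regret per round is $\Theta(\sqrt{\eps m\log K})$ for small $\eps$. When actions are observed and $\eps\le1/d$, a variant of \texttt{LinUCB} matches both lower bounds at every horizon, up to logarithmic factors and an additive $\tO(d\sqrt T+d^3)$.
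\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner is shown one vector in $\mathbb R^d$ per action, and the mean reward of an action is an unknown linear function of its vector. Optimistic algorithms have regret $\tO(d\sqrt T)$ over $T$ rounds, even when an adversary chooses the vectors after seeing the past \cite{chu,aps}. This guarantee is stable. If the learner reads each vector with an error of size $\eps$, the bound grows by only $\tO(\eps\sqrt d\,T)$.

Chang and Lu \cite{source} extended the model to a team of $m$ players who each choose one coordinate of a joint action. Actions, rewards, or both may be private. Their analysis centers on a danger that a single learner never faces: when two joint actions are nearly tied, players who break the tie differently may play a third joint action that is much worse. They control this danger by assuming random contexts with a bounded density, and their paper raises three questions.
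\begin{enumerate}[label=(\arabic*)]
\item Can a team cope with adversarial contexts? They argue informally, from a $2\times2$ game, that private rewards then force linear regret.
\item Must the regret depend on the number $K^m$ of joint actions? They ask for a lower bound.
\item Does it help if the players move successively rather than simultaneously?
\end{enumerate}

If the contexts are exactly common and actions are observed, these questions have a simple but fragile answer. One player spells out its estimate through its actions, and everybody then performs the same computation on the same input (Theorem \ref{thm:succ}). This needs the inputs to be identical, which cannot be expected of players who use separate sensors. We therefore add a third kind of information asymmetry, \emph{asymmetry in contexts}: each player sees the contexts with an arbitrarily small private error. In this model all three intuitions of \cite{source} are correct, and each has a sharp quantitative form.

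\paragraph{Our Contribution}
The resource that governs coordination is a random key that the players share and the adversary does not know. Write
\[
\rho^*=(m-1)\log K .
\]
Our main result is an exact formula for the trade-off between key rate and regret as the context error vanishes (Theorem \ref{thm:exact}). It is the same in all three feedback models of \cite{source}, and it covers any compact family of reward tables. For unrestricted tables the critical key rate is exactly $\rho^*$, and below it the regret per round is of order $1-\rho/\rho^*$ (Theorem \ref{thm:value}). In the $2\times2$ game, $b\in(0,1]$ secret bits per round give regret per round exactly $(1-b)/2$. This answers (1).

For (2), we show that no key brings the regret per round below order $\min\{1,\sqrt{\eps\log K^m}\}$, and that this order is attained (Theorem \ref{thm:noise}). With observed actions we match both lower bounds at finite horizons (Theorem \ref{thm:B}). For (3), with successive moves and observed actions no key is needed and the loss is linear in $\eps$ (Theorem \ref{thm:succ}).

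\paragraph{Related Works}
The three feedback models come from \cite{cjj,cl23}, and \cite{cl23} already signals through observed actions. They have since been studied for Lipschitz bandits \cite{pzc}, heavy tails \cite{feng} and Markov decision processes \cite{xbc}. The asymmetry in these works concerns actions and rewards.

In the collision model, Bubeck, Li, Peres and Sellke \cite{blps} show that adaptive losses force linear regret on players without shared randomness. Gossner and Tomala \cite{gt} and Cuff \cite{cuff} measure, in information-theoretic terms, how much hidden correlation a team can sustain against an opponent in a repeated game. These are the closest results to Theorem \ref{thm:exact}, and our entropy accounting follows the latter two. In those problems the team must be unpredictable because it acts before seeing the opponent's current move. Here the adversary moves first, its move is seen to arbitrary precision, and the reward function is fixed.

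That a tiny private error can change a game is the theme of global games \cite{cvd}. Bubeck and Budzinski \cite{bb} identified a topological obstruction to coordination in bandits and overcame it with a random decision boundary. Fixed-point arguments give lower bounds for replicable learning \cite{cmy,dixon}. Hopkins and Moran \cite{hm} relate the randomness needed to replicate a single task to its global stability, and \cite{comp} studies the sample cost of adaptive composition. We are not aware of an earlier determination of the key rate for adaptively chosen, almost common inputs.

We borrow several tools: common information and soft covering \cite{wyner,lxc,cuff}, approachability and online gradient ascent \cite{blackwell,zink}, shared random rounding \cite{ilps}, the exponential mechanism with correlated sampling \cite{mt,bun}, and rare switching \cite{aps}. The lower bound in Theorem \ref{thm:noise} is in the spirit of fingerprinting arguments for private selection \cite{su}.

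\section{Preliminary}

There are $m\ge2$ players with $K\ge2$ actions each. The set of joint actions is $\cA=\mathbb Z_K^m$, of size $N=K^m$. The unknown parameter $\bth^*\in\mathbb R^d$ has Euclidean norm at most $1$. In round $t$ an adversary chooses contexts $\bx_{t,\ba}$ of norm at most $1$ such that
\[
u_t(\ba)=\langle\bth^*,\bx_{t,\ba}\rangle\in[0,1]\qquad(\ba\in\cA).
\]
We call $u_t$ the \emph{table} of round $t$. It must lie in a known nonempty compact set $\cU\subseteq[0,1]^\cA$, which is the whole cube unless we say otherwise. Distances between tables are in the supremum norm.

Player $i$ sees $\bx^i_{t,\ba}=\bx_{t,\ba}+\bm\xi^i_{t,\ba}$ for every $\ba$. The errors are independent, with a common law $\nu$ that has a density and is supported in the ball of radius $\eps\in(0,1]$. The players then simultaneously choose the coordinates of $\ba_t$. Rewards lie in $[0,1]$ and have conditional mean $u_t(\ba_t)$. The feedback follows one of the models of \cite{source}.

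\textbf{Problem A:} There is one common reward, and the teammates' actions are hidden.

\textbf{Problem B:} Each player has a private independent reward, and $\ba_t$ is announced after the round.

\textbf{Problem C:} Rewards are private and independent, and the teammates' actions are hidden.

The players agree on a strategy in advance and have unlimited private coins. They also share a \emph{key} $W$, a finite random variable of entropy at most $H$ that is independent of all other sources of randomness. The adversary knows $\bth^*$, $\nu$ and the strategy, and has unlimited computing power. It sees past joint actions but not the key, the coins or the errors. In Problem A it also sees the common reward, whose noise would otherwise be a further shared secret. The regret is
\[
R_T=\E\sum_{t=1}^T\Big(\max_{\ba}u_t(\ba)-u_t(\ba_t)\Big).
\]
Let $R^*_T(\eps,H)$ be its infimum over strategies and key distributions, in the worst case over $\bth^*$, $\nu$, reward laws and adversaries.

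Logarithms are natural, $\Ent$ denotes entropy, and $I$ denotes mutual information. The notation $\tO$ hides absolute constants and powers of $\log(4dT\rho^*)$.

\subsection{Challenges in the Setting with Context Errors}

Consider the $2\times2$ game of \cite{source}, in which only the joint actions $00$ and $11$ are rewarded. Move the table continuously from one that favors $00$ to one that favors $11$. Because of the errors, the probability that a player chooses $1$ also moves continuously, so for a sensible strategy it passes through $1/2$. At that table, independent players mismatch half of the time. A secret random threshold repairs this, but each action reveals something about the threshold, and the adversary can find it by bisection.

Two difficulties arise in making this exact. For the lower bound, the adversary must steer a distribution on exponentially many joint actions to a point where every way of playing is either costly or revealing. For the upper bound, rare disagreement requires finely distributed thresholds, which take many more than $\rho^*$ nats to sample. The players must pay only for what their actions reveal, although they may not see those actions and the adversary adapts to them.

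\section{Main Results}

\subsection{The One-Round Problem}

For a distribution $Q$ on $\cA$ and a table $u$, let $\Delta(u,Q)=\max u-\E_{\ba\sim Q}\,u(\ba)$. The \emph{Wyner common information} of $Q$ \cite{wyner,lxc} is
\[
C(Q)=\inf\big\{I(W;\bm A):\ \bm A\sim Q,\ W\text{ finite},\ A_1,\dots,A_m\text{ independent given }W\big\}.
\]
We call any such $W$ a \emph{Wyner variable} for $Q$.

\begin{definition}
For $\lambda,\rho\ge0$ let
\[
h(\lambda)=\inf_{Q(\cdot)}\ \sup_{u\in\cU}\ \big[\Delta(u,Q(u))+\lambda\,C(Q(u))\big],
\qquad
\Phi(\rho)=\sup_{\lambda\ge0}\ \big[h(\lambda)-\lambda\rho\big],
\]
where the infimum is over \emph{continuous} maps from $\cU$ to distributions on $\cA$.
\end{definition}

The function $\Phi$ is convex and takes values in $[0,1]$. Continuity of $Q(\cdot)$ is the only trace that the context errors leave in the formula. Without it we could let $Q(u)$ be a point mass at a maximizer of $u$, and $\Phi$ would be zero.

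\subsection{Vanishing Asymmetry in Contexts}

We describe our algorithms as if the players received a fresh shared secret \emph{seed} $\omega_t$ in every round. In the actual strategy, the key selects the whole sequence of seeds from a public list (Lemma \ref{lem:key}). Algorithm \ref{alg:cell} uses only the feedback available in Problem C, and it also works in Problems A and B.

\begin{algorithm}[H]
\caption{\texttt{Cell-Explore}, for player $i$}\label{alg:cell}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps$, an exploration probability $p>0$, and a decision rule.
\STATE Split the ball of radius $2$ into finitely many cells of diameter at most $\eps$.
\FOR{$t=1,\dots,T$}
\STATE For each $\ba$, let $U^i_t(\ba)$ be the average reward stored in the cell of $\bx^i_{t,\ba}$ (zero if there is none), rounded down to a multiple of $\eps$.
\STATE Read from $\omega_t$ a Bernoulli$(p)$ flag and an independent uniform joint action $\ba$.
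\IF{the flag is $1$}
\STATE Play $a_i$. Store the reward in the cell of $\bx^i_{t,\ba}$, unless that cell holds $\lceil\eps^{-2}\log T\rceil$ rewards already.
\ELSE
\STATE Apply the decision rule to $U^i_t$ and the rest of $\omega_t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the next theorem, the decision rule draws a Wyner variable from the seed and plays a nearly optimal map for $h(\lambda)$. The price $\lambda$ is raised when the key is being revealed too quickly and lowered otherwise.

\begin{theorem}\label{thm:exact}
Consider any of Problems A, B and C, any $d\ge1$ and any nonempty compact $\cU$. For all $\eps>0$, $H\ge0$ and $T\ge1$,
\[
R^*_T(\eps,H)\ge T\,\Phi(H/T).
\]
This holds even if $\bth^*$ is known and the players may exchange messages from finite alphabets between rounds, in view of the adversary. Conversely, for every $\rho>0$,
\[
\lim_{\eps\downarrow0}\ \limsup_{T\to\infty}\ \frac{R^*_T(\eps,\rho T)}{T}=\Phi(\rho).
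\]
\end{theorem}

The lower bound does not weaken as $\eps$ decreases. We now evaluate it.

\begin{theorem}\label{thm:value}
For $\cU=[0,1]^\cA$ and all $\rho\ge0$,
\begin{equation}\label{eq:value}
\frac{(1-\rho/\rho^*)_+}{1+1/\log K}\ \le\ \Phi(\rho)\ \le\ (1-K^{1-m})\,(1-\rho/\rho^*)_+ .
\end{equation}
In particular, $\Phi(\rho)=0$ if and only if $\rho\ge\rho^*$. The upper bound is an equality if $\rho=0$ or if $m=K=2$. Moreover, $\Phi(\rho)\ge1-\rho/\rho^*-3/\sqrt{\rho^*}$.

If instead $\cU$ has covering dimension $D$, then $\Phi(\rho)=0$ for all $\rho\ge\log(D+1)$.
\end{theorem}

Thus, on the cube, $\Phi(\rho)-(1-\rho/\rho^*)_+$ tends to zero uniformly as $K^m\to\infty$. Each coordinated round costs $\rho^*$ nats of secret, and the remaining rounds are almost entirely lost. A team with no key can be held to an average reward arbitrarily close to $K^{1-m}$ while reward $1$ is available in every round.

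\subsection{Fixed Asymmetry in Contexts}

To track the dependence on $\eps$ we use an explicit decision rule.

\begin{definition}\label{def:rule}
The \emph{perturbed rule with tolerance $\alpha$} takes as its seed independent standard Gumbel variables $(g_{\bm b})_{\bm b\in\mathbb Z_K^{m-1}}$. Let $\gamma=\sqrt{\alpha/\rho^*}$. Player $i$, holding a table $U^i$, computes
\[
\bm b^i=\arg\max_{\bm b}\Big[\max_{c\in\mathbb Z_K}U^i(\bm b,c)+\gamma g_{\bm b}\Big].
\]
Each player $i<m$ plays coordinate $i$ of $\bm b^i$. Player $m$ plays the smallest maximizer of $U^m(\bm b^m,\cdot)$.
\end{definition}

\begin{theorem}\label{thm:noise}
There are absolute constants $c_1,c_2>0$ such that the following holds in Problems A, B and C. For all $\eps$, $H$ and $T$,
\[
R^*_T(\eps,H)\ge c_1T\min\{1,\sqrt{\eps\rho^*}\},
\]
even if $\bth^*$ is known and the contexts are i.i.d.\ over time. If $\rho>\rho^*$ and $\eps$ is small enough in terms of $m,K,\rho$, then
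\[
\limsup_{T\to\infty}R^*_T(\eps,\rho T)/T\le c_2\sqrt{\eps\rho^*}.
\]
\end{theorem}

A single learner who knows $\bth^*$ loses at most $2\eps$ per round, however many actions there are. A team loses a constant per round once $\log K^m$ is of order $1/\eps$, already for $d=1$.

\subsection{Asymmetry in Both Contexts and Rewards}

In Problem B we obtain a bound for finite horizons. As in \cite{source}, we use a large regularizer. Here its purpose is to make the optimistic index Lipschitz with an absolute constant.

\begin{algorithm}[H]
\caption{\texttt{Key-LinUCB}, for Problem B}\label{alg:B}
\begin{algorithmic}[1]
\STATE Let $\beta=2+\eps\sqrt T+\sqrt{2\log T+d\log(1+T)}$. Player 1 sets $V\leftarrow\beta^2I_d$ and $\bm s\leftarrow\bm0$.
\WHILE{rounds remain}
\STATE \emph{(A new block starts.)} Player 1 plays $1$ if this is the first block or $\det V>2\det V^\circ$, and plays $0$ otherwise.
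\IF{player 1 played $1$}
\STATE Player 1 sets $V^\circ\leftarrow V$ and $M\leftarrow\beta V^{-1/2}$, and lets $\bth^\circ$ be the projection of $V^{-1}\bm s$ onto the ball of radius $3$.
\STATE It sends every entry of $\bth^\circ$ and $M$ to accuracy $\eps/d$, using one action per bit.
\ENDIF
\FOR{$\lceil\sqrt T\rceil$ \emph{play rounds} $t$}
\STATE Each player $i$ evaluates $f(\bx)=\langle\bth^\circ,\bx\rangle+2\norm{M\bx}$ at $\bx^i_{t,\ba}$, using the transmitted entries. It clips to $[0,1]$ and rounds down to a multiple of $\eps$ to get $U^i_t(\ba)$.
\STATE The players apply the perturbed rule with tolerance $17\eps$.
\STATE With $\bm z_t=\bx^1_{t,\ba_t}$ and its reward $r^1_t$, player 1 sets $V\leftarrow V+\bm z_t\bm z_t^\top$ and $\bm s\leftarrow\bm s+r^1_t\bm z_t$.
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The team runs Algorithm \ref{alg:B} for as many rounds as its key supports, and plays arbitrarily afterwards.

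\begin{theorem}\label{thm:B}
In Problem B, for all $\eps$, $H$ and $T$,
\[
R^*_T(\eps,H)\le\Big(T-\frac H{\rho^*}\Big)_++\tO\big(T\sqrt{\eps\rho^*}+\eps\sqrt d\,T+d\sqrt T+d^3\big).
\]
\end{theorem}

For $\eps\le1/d$ the term $\eps\sqrt d\,T$ is dominated by the one before it. Theorems \ref{thm:exact}, \ref{thm:value}, \ref{thm:noise} and \ref{thm:B} then show that the minimax regret is of order
\[
\Big(T-\frac{H}{(m-1)\log K}\Big)_++T\min\{1,\sqrt{\eps m\log K}\},
\]
up to logarithmic factors and the learning cost $\tO(d\sqrt T+d^3)$. For example, when $\eps\le1/(T\rho^*)$ and $d$ is fixed, a key of $\rho^*T$ nats gives regret $\tO(\sqrt T)$, while a key that is one percent shorter forces regret $\Omega(T)$.

\subsection{Successive Moves}

The need for a key comes from context errors and simultaneous moves together. Removing either one removes it.

\begin{theorem}\label{thm:succ}
Consider Problem B with no key. If each player sees the current actions of the players numbered before it, then regret $\tO(d\sqrt T+d^3+(m+\sqrt d)\eps T)$ is achievable. If the moves are simultaneous but there are no context errors, then regret $\tO(d\sqrt T+d^3)$ is achievable.
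\end{theorem}

The second statement is a standard use of signaling and is included for comparison. All proofs appear in the supplementary material.

\section{Conclusions and Future Work}

We found that the minimax regret of a team with observed actions and no key is discontinuous at exactly common contexts. With any context error, in all three feedback models, vanishing regret against an adaptive adversary requires $(m-1)\log K$ nats of shared secret per round. That rate is also sufficient as the error vanishes, and $\Phi$ gives the exact regret at every smaller positive rate.

Several questions remain. Our upper bounds for Problems A and C are asymptotic, with a lower-order term that is exponential in $d$, so an analogue of Theorem \ref{thm:B} is open there. The list of seeds is obtained by the probabilistic method, and we make no claim of computational efficiency for the players or the adversary. Finally, we know $\Phi$ in closed form only in the cases of Theorem \ref{thm:value}. We do not know whether the upper bound in \eqref{eq:value} is exact for two players and every $K$.

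\begin{thebibliography}{99}\small
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{comp} K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{bb} S. Bubeck, T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. \emph{COLT}, 2020.
\bibitem{blps} S. Bubeck, Y. Li, Y. Peres, M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. \emph{COLT}, 2020.
\bibitem{bun} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
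\bibitem{cvd} H. Carlsson, E. van Damme. Global games and equilibrium selection. \emph{Econometrica}, 1993.
\bibitem{cjj} W. Chang, M. Jafarnia-Jahromi, R. Jain. Online learning for cooperative multi-player multi-armed bandits. \emph{CDC}, 2022.
\bibitem{cl23} W. Chang, Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.
\bibitem{source} W. Chang, Y. Lu. Multiplayer information asymmetric contextual bandits. \emph{TMLR}, 2025. arXiv:2503.08961.
\bibitem{cmy} Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. \emph{FOCS}, 2023.
\bibitem{chu} W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem{cuff} P. Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{dixon} P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. \emph{NeurIPS}, 2023.
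\bibitem{feng} D. Feng, R. Parada, L. Jiang, S. Yi, W. Chang. Robust multi-agent bandits with heavy-tailed rewards and information asymmetry. arXiv:2608.10529, 2026.
\bibitem{gt} O. Gossner, T. Tomala. Secret correlation in repeated games with imperfect monitoring. \emph{Math. Oper. Res.}, 2007.
\bibitem{hm} M. Hopkins, S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{lin} J. Lin. Divergence measures based on the Shannon entropy. \emph{IEEE Trans. Inf. Theory}, 1991.
\bibitem{lxc} W. Liu, G. Xu, B. Chen. The common information of $N$ dependent random variables. \emph{Allerton}, 2010.
\bibitem{maurer} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 2003.
\bibitem{mt} F. McSherry, K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
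\bibitem{pzc} R. Parada, C. Zhao, W. Chang. Coordinating the unknown Lipschitz constant in multiplayer bandits. arXiv:2608.10526, 2026.
\bibitem{su} T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017.
\bibitem{wyner} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 1975.
\bibitem{xbc} L. Xu, K. Bi, W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.
\bibitem{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\section{Supplementary Material}

\subsection{Concentration Lemmas}

\begin{lemma}[{\cite[Theorem 1 and Lemma 11]{aps}}]\label{lem:aps}
Let $\bm z_t\in\mathbb R^d$ be predictable with $\norm{\bm z_t}\le2$, let $\eta_t$ be adapted and conditionally $1$-subgaussian, and let $V_t=\beta^2I_d+\sum_{s\le t}\bm z_s\bm z_s^\top$ with $\beta\ge2$. With probability at least $1-1/T$, for all $t\le T$,
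\[
\Big\lVert\sum_{s\le t}\eta_s\bm z_s\Big\rVert^2_{V_t^{-1}}\le2\log T+d\log(1+T).
\]
Also, $\sum_{t\le T}\norm{\bm z_t}^2_{V_{t-1}^{-1}}\le2\log(\det V_T/\det V_0)\le2d\log(1+T)$ always.
\end{lemma}

\begin{lemma}[\cite{maurer}]\label{lem:tail}
The average of $L$ independent copies of a random variable $X\ge0$ is at most $\E X-\delta$ with probability at most $\exp(-L\delta^2/(2\E X^2))$.
\end{lemma}

The next lemma is a form of soft covering that allows adaptive inputs. Let $Z$ and $Y$ be finite sets and let $\Gamma(y\mid z,\omega)$ be a probability kernel. In round $t$, an \emph{environment} chooses $z_t\in Z$ as a function of its own randomness and $y_1,\dots,y_{t-1}$. Then $y_t$ is drawn from $\Gamma(\cdot\mid z_t,\omega_t)$. The seeds are \emph{fresh} if they are i.i.d.\ and independent of the environment's randomness. Define
\[
\bar\Gamma(y\mid z)=\E_\omega\Gamma(y\mid z,\omega),\qquad
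\iota_n=\sum_{t\le n}\log\frac{\Gamma(y_t\mid z_t,\omega_t)}{\bar\Gamma(y_t\mid z_t)},
\]
and let $I(z)$ be the mutual information between a fresh seed and the output on input $z$.

\begin{lemma}\label{lem:key}
(a) For $\Lambda\ge0$ and $\delta>0$ there is a list of $L=\lceil2e^\Lambda\delta^{-2}n\log(2|Z||Y|)\rceil$ seed sequences with the following property. For every environment, replacing fresh seeds by a uniformly random entry of the list changes the joint law of the environment's randomness and $y_1,\dots,y_n$ by at most $\delta+\PP(\iota_n>\Lambda)$ in total variation. Here $\PP$ refers to fresh seeds.

(b) For fixed $Z$, $Y$ and $\rho_1\ge0$, there is a list of size $e^{\rho_1n+o(n)}$ for which the change is at most $\PP(\sum_{t\le n}I(z_t)>\rho_1n)+o(1)$, uniformly over environments.
\end{lemma}

\begin{proof}
(a) Fix sequences $(z_t)$ and $(y_t)$ with $P=\prod_t\bar\Gamma(y_t\mid z_t)>0$. As a function of the seeds, $X=e^{\iota_n}\mathbb I[\iota_n\le\Lambda]$ has mean $\mu\le1$ and second moment at most $e^\Lambda$. Draw the $L$ seed sequences independently. By Lemma \ref{lem:tail}, the list average of $X$ is below $\mu-\delta$ with probability at most $(2|Z||Y|)^{-n}$. By a union bound, some list avoids this for all pairs of sequences. For that list, the list average $\widehat P$ of $\prod_t\Gamma(y_t\mid z_t,\omega_t)$ always satisfies $\widehat P\ge P(\mu-\delta)$.

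Now fix the environment's randomness, so that $(y_t)$ determines $(z_t)$. Then $P$ and $\widehat P$ are the probabilities of $(y_t)$ under fresh seeds and under the list. Their total variation distance is
\[
\sum_{(y_t)}(P-\widehat P)_+\le\sum_{(y_t)}P\,(1-\mu+\delta)=\PP(\iota_n>\Lambda)+\delta .
\]
Average over the environment's randomness.

(b) With fresh seeds, $\iota_n-\sum_{t\le n}I(z_t)$ is a martingale. Since $x\log^2x\le1$ on $[0,1]$, its increments have second moment at most $4|Y|$. Apply (a) with $\Lambda=\rho_1n+n^{2/3}$ and $\delta=1/n$, and use Chebyshev's inequality.
\end{proof}

In our applications the environment consists of the adversary, the errors, the rewards and the players' estimates. The regret is a function of its randomness and the outputs, with values in $[0,T]$. A change of $\delta$ in total variation therefore costs at most $\delta T$.

\begin{lemma}\label{lem:cell}
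Call round $t$ of Algorithm \ref{alg:cell} \emph{accurate} if $\norm{U^i_t-u_t}\le5\eps$ for all $i$. With fresh seeds, the expected number of inaccurate rounds is $O(\log T)$, where the constant depends only on $m,K,d,\eps,p$.
\end{lemma}

\begin{proof}
A cell is full when it holds $n_0=\lceil\eps^{-2}\log T\rceil$ rewards. By the Azuma--Hoeffding inequality, the probability that a given cell of a given player becomes full with an average more than $\eps$ from the average of the corresponding means is at most $2/T^2$. Each of these means is within $3\eps$ of $u_t(\ba)$ whenever $\bx^i_{t,\ba}$ lies in the cell. Rounding adds $\eps$. So, outside an event of probability $O(T^{-2})$, a round can be inaccurate only if some $\bx^i_{t,\ba}$ lies in a cell that player $i$ has not filled.

In each such round a reward is stored with conditional probability at least $p/N$, because the seed is independent of the contexts and errors. Only $O(n_0)$ rewards are ever stored, so the expected number of such rounds is $O(n_0N/p)$.
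\end{proof}

\subsection{Proofs of Main Theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}, lower bound}]
Take $\bth^*=\bm e_1$, Bernoulli rewards and any admissible $\nu$. The adversary presents a table $u$ through the contexts $u(\ba)\bm e_1$. Let $F_t$ be the public history before round $t$: the joint actions, any messages, and in Problem A the rewards. It takes finitely many values. Fix a strategy, $\lambda\ge0$ and $\eta>0$. We define $u_t$ as a function of $F_t$ by induction.

Give each player a tape containing its coins, its context errors and uniform variables that generate its private rewards. In Problem A a separate tape generates the common rewards. Fix $W=w$ and a history $f$. This fixes all earlier contexts and mean rewards. The event $F_t=f$ then says that each tape, when run against $f$, reproduces its own part of $f$. This is a product event, so the tapes remain independent given $(W,F_t)$. Hence the coordinates of $\ba_t$ are independent given $(W,F_t)$.

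Let $Q_f(u)$ be the law of $\ba_t$ given $F_t=f$ if $u$ is presented. The current errors are independent of the past, the key and the coins, and translation of a density is continuous in $L^1$. Thus $Q_f$ is continuous. By the definition of $h$, the adversary can choose $u_t\in\cU$ with
\[
\Delta(u_t,Q_f(u_t))+\lambda C(Q_f(u_t))\ge h(\lambda)-\eta .
\]
Given $F_t=f$, the key is a Wyner variable for $Q_f(u_t)$, so $C(Q_f(u_t))\le I(W;\ba_t\mid F_t=f)$. The chain rule gives $\sum_tI(W;\ba_t\mid F_t)\le I(W;F_{T+1})\le H$. Therefore $R_T\ge T(h(\lambda)-\eta)-\lambda H$. Let $\eta\to0$ and optimize over $\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}, upper bound}]
Fix $\rho_0\in(0,\rho)$ and a small $\eta>0$. Constants in $O(\cdot)$ depend only on $m,K,\rho$. We specify the decision rule of Algorithm \ref{alg:cell}, choosing first a mesh $\delta$, then $p$ and a bound on $\eps$, and finally letting $T\to\infty$. Steps 1 to 4 use fresh seeds.

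\emph{Step 1: prices.} Split time into $J=\lceil\eta^{-4}\rceil$ equal blocks, ignoring fewer than $J$ leftover rounds. Each player holds a price $\lambda$, initially $0$, and in each round computes a \emph{charge} in $[0,\log N]$ that is defined in Step 2. At the end of a block, it adds a shared dither to its average charge over the block. It rounds the result down to a multiple $\tilde c$ of $\eta^2$, and replaces $\lambda$ by the projection of $\lambda+\eta(\tilde c-\rho_0)$ onto $[0,1/\eta]$.

The $J$ dithers are independent and uniform on the multiples of $\eta^2/n_1$ in $[0,\eta^2)$, where $n_1=\lceil J/\eta\rceil$. They form a separate part of the key, whose length does not depend on $T$. The possible prices form a finite set $\mathcal L$ that depends only on $\eta,\rho_0,N$.

\emph{Step 2: the decision rule.} We have $h(\lambda)\le\Phi(\rho_0)+\lambda\rho_0$. So for each $\lambda\in\mathcal L$ we can choose a continuous map $Q_\lambda$, and for each $v\in\cU$ a Wyner variable for $Q_\lambda(v)$ with mutual information $c_\lambda(v)$, such that
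\begin{equation}\label{eq:dual}
0\le\Delta(v,Q_\lambda(v))\le\Phi(\rho_0)+\lambda(\rho_0-c_\lambda(v))+\eta .
\end{equation}
Let $D$ be uniform on $[0,\delta)^\cA$. For a table $U$, round $U+D$ down to $\delta\mathbb Z^\cA$ and let $[U]_D$ be a nearest point of $\cU$, with fixed tie-breaking. This takes finitely many values, and
\begin{equation}\label{eq:round}
\PP([U]_D\ne[U']_D)\le N\norm{U-U'}/\delta .
\end{equation}
The seed contains $D$ and an independent draw of the Wyner variable for every possible pair $(\lambda,v)$. Player $i$ looks up the draw for its price and $v=[U^i_t]_D$. It then privately samples its action from the conditional law of coordinate $i$ given that draw. Its charge is $\E_D\,c_\lambda([U^i_t]_D)$, which does not depend on the seed.

This fits Lemma \ref{lem:key}. The input $z_t$ consists of all tables and prices, and the output $y_t$ consists of the exploration flag and $\ba_t$. The block dithers belong to the environment.

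\emph{Step 3: one round.} Let $\lambda_t$ and $c_t$ be the price and charge of player 1. Call a round \emph{regular} if it is accurate and all prices agree. We claim that in a regular round, for suitable $\delta$ and $p$ and all small $\eps$,
\begin{equation}\label{eq:regular}
I(z_t)\le c_t+\eta,\qquad
\text{conditional expected regret}\ \le\Phi(\rho_0)+\lambda_t(\rho_0-c_t)+2\eta .
\end{equation}
First suppose that nobody explores and everybody uses $v=[U^1_t]_D$. Write $Q=Q_{\lambda_t}$. The mutual information between seed and output is then
\[
\Ent(\E_DQ(v))-\E_D\Ent(Q(v))+c_t,
\]
and the expected regret is $\E_D\Delta(u_t,Q(v))$. If $5\eps\le\delta$, then $\norm{v-u_t}\le4\delta$. The finitely many maps $Q_\lambda$ are uniformly continuous. So for small $\delta$ the entropy difference above is at most $\eta/2$, and $\Delta(u_t,Q(v))\le\Delta(v,Q(v))+\eta/2$. With \eqref{eq:dual}, this gives \eqref{eq:regular} with $\eta/2$ to spare.

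By \eqref{eq:round}, the true kernel differs from this one only on a set of seeds of probability at most $p+10mN\eps/\delta$. The output has $2N$ possible values. Hence its entropy, its conditional entropy given the seed, and the expected regret change by amounts that tend to zero uniformly with this probability. This proves the claim.

\emph{Step 4: all rounds.} By Lemma \ref{lem:cell}, with probability $1-o(1)$ at most $\sqrt T$ rounds are inaccurate. By \eqref{eq:round}, the charge is a Lipschitz function of the table with constant $N\log N/\delta$. So, on this event, for small $\eps$ and large $T$, players with equal prices have block averages within $\eta^2/n_1$ of each other. At most one value of the dither separates such averages, and the dither is independent of them. Therefore, with probability at least $1-\eta-o(1)$, the prices always agree and at most $\sqrt T$ rounds are irregular.

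Let $\lambda^{(j)}$ and $\tilde c^{(j)}$ be the values of player 1 in block $j$. For $\lambda\in[0,1/\eta]$, expanding $(\lambda^{(j+1)}-\lambda)^2$ and telescoping, as in \cite{zink}, gives
\[
\sum_{j\le J}(\lambda-\lambda^{(j)})(\tilde c^{(j)}-\rho_0)\le\frac{\lambda^2}{2\eta}+O(\eta J)=O(\eta J).
\]
Each $\tilde c^{(j)}$ is within $\eta^2$ of the block average, so
\begin{equation}\label{eq:ogd}
\sum_t(\lambda-\lambda_t)(c_t-\rho_0)\le O(\eta T).
\end{equation}
By \eqref{eq:dual}, the regret bound in \eqref{eq:regular} is nonnegative in every round, so we may sum it over all rounds. Irregular rounds add at most $\eta T+o(T)$ in expectation. Using \eqref{eq:ogd} with $\lambda=0$, we get
\[
R_T\le T(\Phi(\rho_0)+O(\eta))+o(T).
\]
Also by \eqref{eq:dual}, $\lambda_t(c_t-\rho_0)\le1+\eta$. Hence \eqref{eq:ogd} with $\lambda=1/\eta$ gives $\sum_tc_t\le T(\rho_0+O(\eta))$.

\emph{Step 5: the key.} Let $\rho_1=(\rho_0+\rho)/2$. Since $I(z)\le\log(2N)$ always, Steps 3 and 4 show that, for small $\eta$, we have $\sum_tI(z_t)\le\rho_1T$ with probability at least $1-\eta-o(1)$. By Lemma \ref{lem:key}(b), $\rho_1T+o(T)$ nats replace the fresh seeds at an extra regret of $\eta T+o(T)$. Together with the dithers, this fits in $\rho T$ nats for large $T$.

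Thus $\limsup_TR^*_T(\eps,\rho T)/T\le\Phi(\rho_0)+O(\eta)$ for all small $\eps$. Let $\eta\to0$ and then $\rho_0\uparrow\rho$. The finite convex function $\Phi$ is continuous at $\rho>0$, which completes the proof.
\end{proof}

To evaluate $\Phi$ we need two lemmas. The first says that the adversary can arrange to reward only those actions in a set $S$ that the team is least likely to play.

\begin{lemma}\label{lem:fix}
Let $Q(\cdot)$ be continuous on $[0,1]^\cA$ and let $S\subseteq\cA$ be nonempty. There is a table $u$ with
\[
\Delta(u,Q(u))\ge1-|S|\min_{\ba\in S}Q(u)(\ba).
\]
\end{lemma}

\begin{proof}
For a probability vector $w$ on $S$, let $u^w$ equal $w/\max w$ on $S$ and zero elsewhere. Let $G(w)$ be the restriction of $Q(u^w)$ to $S$. The map sending $w$ to the Euclidean projection of $w-G(w)$ onto the simplex is continuous, so it has a fixed point by Brouwer's theorem. At that point $\langle G(w),w'-w\rangle\ge0$ for all $w'$ in the simplex. Hence $w$ is supported on the smallest coordinates of $G(w)$. The table $u^w$ has maximum $1$, and the expected reward is at most $|S|\min G(w)$.
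\end{proof}

The second lemma says that spreading probability over a parity code reveals information. Fix an integer $1\le r\le m/2$ and form $k=\lfloor m/r\rfloor$ disjoint groups of $r$ players. Write $\ba^{(j)}\in\mathbb Z_K^r$ for the actions of group $j$. Let $S_r$ consist of the joint actions with $\sum_j\ba^{(j)}=\bm0$ in which all leftover players play $0$. Any $k-1$ groups parametrize $S_r$ bijectively, so $\ell_r:=\log|S_r|=(k-1)r\log K$.

\begin{lemma}\label{lem:info}
For a distribution $Q$, let $s=|S_r|\min_{\ba\in S_r}Q(\ba)$. Then $C(Q)\ge s\ell_r-\kappa(1-s)$ with $\kappa=k-1$. If $m=K=2$, this also holds with $\kappa=\log2$.
\end{lemma}

\begin{proof}
Assume $s>0$, and let $W$ be a Wyner variable for $\bm A\sim Q$. Using an independent coin, accept the outcome $\ba$ with probability $s/(|S_r|Q(\ba))$ if $\ba\in S_r$, and reject it otherwise. Let $E$ indicate acceptance. Then $\PP(E=1)=s$, and given $E=1$ the outcome is uniform on $S_r$. Let $\sigma_w=\PP(E=1\mid W=w)$, and let $\pi_w$ be the law of $\bm A$ given $W=w$ and $E=1$. We have
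\[
I(W;\bm A)=I(W;\bm A,E)\ge s\,I(W;\bm A\mid E=1)=s\ell_r-\E[\sigma_W\Ent(\pi_W)].
\]
Since $\E\sigma_W=s$, it suffices to show $\sigma\Ent(\pi)\le\kappa(1-\sigma)$ for each $w$ with $\sigma=\sigma_w>0$.

Let $P$ be the product law of $\bm A$ given $W=w$, and let $P_j$ be its marginal on group $j$. For each $j$, the function $\prod_{j'\ne j}P_{j'}(\ba^{(j')})$ is a probability distribution on $S_r$. Since $\sigma\pi\le P$, Jensen's inequality gives
\[
\E_\pi\log\frac1{P_j(\ba^{(j)})}\le\log\sum_{\ba\in S_r}\frac1\sigma\prod_{j'\ne j}P_{j'}(\ba^{(j')})=\log\frac1\sigma .
\]
The entropy of $\pi$ is at most its cross-entropy with respect to $\prod_{j<k}P_j$. Hence $\sigma\Ent(\pi)\le(k-1)\sigma\log(1/\sigma)\le(k-1)(1-\sigma)$.

If $m=K=2$, then $S_1=\{00,11\}$. The entropy of a Bernoulli$(x)$ variable is at most $2\log2\,\sqrt{x(1-x)}$ \cite{lin}. Therefore
\[
\frac{\sigma\Ent(\pi)}{\log 2}\le2\sqrt{P(00)P(11)}=2\sqrt{P(01)P(10)}\le P(01)+P(10)\le1-\sigma.\qedhere
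\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:value}}]
\emph{Lower bounds.} By Lemmas \ref{lem:fix} and \ref{lem:info}, every continuous map has a table at which $\Delta\ge1-s$ and $C\ge\ell_r-(1-s)(\ell_r+\kappa)$. With $\lambda=1/(\ell_r+\kappa)$ this gives $h(\lambda)\ge\lambda\ell_r$, and so
\[
\Phi(\rho)\ge\frac{(\ell_r-\rho)_+}{\ell_r+\kappa}.
\]
For $r=1$ this is the lower bound in \eqref{eq:value}. For $m=K=2$ and $\kappa=\log 2$ it is $\frac12(1-\rho/\rho^*)_+$.

For the additive bound we may assume $\rho^*\ge9$. Take $r=\lceil\sqrt{\rho^*}/(2\log K)\rceil$. Then $r-1<(m-1)/6$, which implies $r\le m/2$. Also $\rho^*-2(r-1)\log K\le\ell_r\le\rho^*$. Hence
\[
\Phi(\rho)\ge\frac{(1-\rho/\ell_r)_+}{1+1/(r\log K)}\ge\frac{\ell_r-\rho}{\rho^*}-\frac1{r\log K}\ge1-\frac\rho{\rho^*}-\frac3{\sqrt{\rho^*}} .
\]

For $\rho=0$, write $Q_i$ for the marginals of $Q$. Every Wyner variable satisfies
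\[
\mathrm{KL}\big(Q\,\big\|\textstyle\bigotimes_iQ_i\big)\le\sum_i\Ent(A_i)-\Ent(\bm A\mid W)=\sum_iI(W;A_i)\le m\,I(W;\bm A).
\]
Some action $c$ has $\frac1m\sum_iQ_i(c)\le1/K$. By the AM--GM and Pinsker inequalities, $Q(c,\dots,c)\le K^{-m}+\sqrt{mC(Q)/2}$. Lemma \ref{lem:fix}, applied to the $K$ constant joint actions, now gives
\[
h(\lambda)\ge\inf_{x\ge0}\big[1-K^{1-m}-K\sqrt{mx/2}+\lambda x\big]=1-K^{1-m}-\frac{K^2m}{8\lambda}.
\]
Letting $\lambda\to\infty$ shows $\Phi(0)\ge1-K^{1-m}$.

\emph{Upper bounds.} For $\eta>0$, let $Q(u)(\ba)$ be proportional to $(u(\ba)-\max u+\eta)_+$. This map is continuous, and $Q(u)$ is supported on $\eta$-optimal actions. The first $m-1$ coordinates form a Wyner variable, so $C\le\rho^*$. Hence $h(\lambda)\le\lambda\rho^*$.

The product of the marginals of $Q=Q(u)$ is also continuous in $u$, and it has $C=0$. By Jensen's inequality, the mass it puts on the support of $Q$ is
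\[
\E_{\ba\sim Q}\frac{\prod_iQ_i(a_i)}{Q(\ba)}\ge\exp\Big(\Ent(Q)-\sum_i\Ent(Q_i)\Big)\ge K^{1-m}.
\]
Hence $h(\lambda)\le1-K^{1-m}$. Maximizing $\min\{\lambda\rho^*,1-K^{1-m}\}-\lambda\rho$ over $\lambda$ gives the upper bound in \eqref{eq:value}.

Finally, if $\cU$ has covering dimension $D$, it has a finite open cover by sets of diameter at most $\eta$ with no point in more than $D+1$ sets. For each set choose an action that is optimal at one of its points, and mix these actions using a subordinate partition of unity. The resulting continuous map has $\Delta\le2\eta$ and $C(Q(u))\le\Ent(Q(u))\le\log(D+1)$. So $h(\lambda)\le\lambda\log(D+1)$.
\end{proof}

We next analyze the rule of Definition \ref{def:rule}.

\begin{lemma}\label{lem:rule}
Suppose $\norm{U^i-U}\le\alpha$ for all $i$ and some table $U\in[0,1]^\cA$. The joint action $\ba$ produced by the perturbed rule satisfies $\E[\max U-U(\ba)]\le6\sqrt{\alpha\rho^*}$. With probability at least $1-2\sqrt{\alpha\rho^*}$, it lies in a set of $K^{m-1}$ joint actions that depends only on $U^m$.
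\end{lemma}

\begin{proof}
Let $\bar U(\bm b)=\max_cU(\bm b,c)$, and let $\bm b^*$ maximize $\bar U(\bm b)+\gamma g_{\bm b}$. By the Gumbel-max identity, $\PP(\bm b^*=\bm b)$ is proportional to $e^{\bar U(\bm b)/\gamma}$. It follows that $\E[\max U-\bar U(\bm b^*)]\le\gamma\Ent(\bm b^*)\le\gamma\rho^*$.

Lowering the score of $\bm b$ by $2\alpha$ multiplies its chance of winning by at least $e^{-2\alpha/\gamma}$. Summing over $\bm b$, the winner leads by more than $2\alpha$ with probability at least $1-2\alpha/\gamma$. On that event every $\bm b^i$ equals $\bm b^*$. Then the last coordinate of $\ba$ is determined by the others and $U^m$, and $U(\ba)\ge\bar U(\bm b^*)-2\alpha$. The expected shortfall is thus at most $\min\{1,\gamma\rho^*+2\alpha/\gamma+2\alpha\}\le6\sqrt{\alpha\rho^*}$, where we used $\rho^*\ge\log2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:noise}}]
\emph{Upper bound.} Run Algorithm \ref{alg:cell} with $p=\sqrt\eps$ and the perturbed rule with tolerance $5\eps$. By Lemma \ref{lem:rule}, an accurate round has expected regret at most $p+6\sqrt{5\eps\rho^*}$. Its output lies in a set of size $e^{\rho^*}$ except with probability $p+2\sqrt{5\eps\rho^*}$. So for small $\eps$ the entropy of the output, and hence $I(z_t)$, is at most $(\rho^*+\rho)/2$. Apply Lemma \ref{lem:cell} and then Lemma \ref{lem:key}(b) with any $\rho_1$ strictly between $(\rho^*+\rho)/2$ and $\rho$.

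\emph{Lower bound: the instance.} Let $k=\lfloor m/2\rfloor$, $n=K^k$ and $\ell=\log n\ge\rho^*/2$. We may shrink the support of $\nu$, so it suffices to assume $\eps\ell\le1/81$ and prove regret at least $\sqrt{\eps\ell}/432$ per round. Put
\[
L=\ell+5\le9\ell,\qquad\gamma=\tfrac1{18}\sqrt{\eps/\ell},\qquad w=\frac\eps{2\gamma}=9\sqrt{\eps\ell}\le1 .
\]
In each round draw independent variables $(z_{\bm b})_{\bm b\in\mathbb Z_K^k}$ with density proportional to $e^{-z}$ on $[0,L]$. The joint action $(\bm b,\bm b)$, followed by $0$ if $m$ is odd, has mean $\frac12+\gamma z_{\bm b}\le1$. All other joint actions have mean $0$. Take $\bth^*=\bm e_1$ and contexts $u(\ba)\bm e_1$. Let $\nu$ be uniform on the product of $[-\eps/2,\eps/2]$ and the ball of radius $\eps/2$ in $\mathbb R^{d-1}$.

Player $i$ then observes $z+\zeta^i$, where all entries $\zeta^i_{\bm b}$ are independent and uniform on $[-w,w]$. Condition on the past, the key, the coins and all other error coordinates. These are independent of $z$ and the $\zeta^i$. Each action is now a fixed function $f_i(z+\zeta^i)$. Let $\bm A$ be the actions of the first $k$ players, let $\bm A'$ be those of the next $k$, and let $q=\PP(\bm A\ne\bm A')$. The expected regret of the round is at least
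\begin{equation}\label{eq:two}
\max\big\{q/2,\ \gamma\,\E[\max z-z_{\bm A}]\big\}.
\end{equation}

\emph{Reduction to one observation.} Let $\zeta$ be an independent copy of $\zeta^1$, and let $\bm B=(f_i(z+\zeta))_{i\le k}$. Put $q_i=\PP(A_i\ne A_i'\mid z)$, which also equals $\PP(B_i\ne A_i'\mid z)$. Given $z$, the pairs $(A_i,A'_i)$ are independent. Hence
\[
\PP(\bm B\ne\bm A\mid z)\le\min\Big\{1,2\sum_iq_i\Big\}\le3\big(1-e^{-\sum_iq_i}\big)\le3\,\PP(\bm A\ne\bm A'\mid z),
\]
and $\PP(\bm B\ne\bm A)\le3q$.

\emph{Selecting a large value biases the error.} Let $\tau(s)=(w^2-s^2)/2$ and
\[
\Psi_{\bm b}=z_{\bm b}\zeta_{\bm b}-\tau(\zeta_{\bm b})(z_{\bm b}-1).
\]
Given $z_{\bm b}+\zeta_{\bm b}=y$, the variable $s=\zeta_{\bm b}$ has density proportional to $e^s$ on the interval from $\max\{-w,y-L\}$ to $\min\{w,y\}$. On this interval $e^s\Psi_{\bm b}=-F'(s)$, where $F(s)=\tau(s)(y-s)e^s$. The function $F$ is nonnegative there and vanishes at the right endpoint. So $\E[\Psi_{\bm b}\mid z+\zeta]\ge0$ for every $\bm b$, and therefore $\E\Psi_{\bm B}\ge0$.

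On the other hand, $\zeta$ is independent of $(z,\bm A)$, so $\E\Psi_{\bm A}=-\frac{w^2}3(\E z_{\bm A}-1)$. Since $|\Psi_{\bm b}|\le2Lw$,
\begin{equation}\label{eq:bias}
\frac{w^2}3(\E z_{\bm A}-1)\le\E[\Psi_{\bm B}-\Psi_{\bm A}]\le12Lwq .
\end{equation}

\emph{Conclusion.} The maximum of $n$ standard exponentials has mean $\sum_{j\le n}1/j\ge1+\log\frac{n+1}2\ge1+\ell/2$. Conditioning it to be at most $L$ lowers the mean by at most $n(L+1)e^{-L}=(\ell+6)e^{-5}\le\ell/6$. Thus $\E\max z\ge1+\ell/3$. If $\E z_{\bm A}\le1+\ell/6$, then \eqref{eq:two} is at least $\gamma\ell/6=\sqrt{\eps\ell}/108$. Otherwise \eqref{eq:bias} gives $q\ge w\ell/(216L)\ge\sqrt{\eps\ell}/216$, and \eqref{eq:two} is at least $\sqrt{\eps\ell}/432$.
\end{proof}

It remains to analyze Algorithm \ref{alg:B}. The argument uses only that the errors have norm at most $\eps$. We may therefore run it with $\eps$ replaced by $\max\{\eps,1/(2T\rho^*)\}$, which changes the bounds of Theorems \ref{thm:B} and \ref{thm:succ} by $\tO(\sqrt T+\sqrt d)$. So assume $\eps\ge1/(2T\rho^*)$. In a play round, let $U_t(\ba)$ be the exact value $f(\bx^1_{t,\ba})$ clipped to $[0,1]$.

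\begin{lemma}\label{lem:ucb}
In every play round, $\norm{U^i_t-U_t}\le17\eps$ for all $i$. However the joint actions in play rounds are chosen, the expected regret of the first $n\le T$ rounds is at most
\[
\E\sum_{\text{play rounds }t\le n}\big(\max U_t-U_t(\ba_t)\big)+\tO\big(d\sqrt T+d^3+\eps\sqrt d\,T\big).
\]
\end{lemma}

\begin{proof}
Since $\norm{\bth^\circ}\le3$ and $\norm M_{\mathrm{op}}\le1$, the function $f$ is $5$-Lipschitz. Two views of a context differ by at most $2\eps$, which contributes $10\eps$. Views have norm at most $2$, so the transmission error contributes at most $6\eps$. Rounding contributes $\eps$. This proves the first claim.

Write $r^1_t=\langle\bth^*,\bm z_t\rangle+e_t+\eta_t$, where $|e_t|\le\eps$ and $\eta_t$ is the reward noise. We have $\norm{\sum_te_t\bm z_t}_{V^{-1}}\le(\sum_te_t^2)^{1/2}\le\eps\sqrt T$. By Lemma \ref{lem:aps}, with probability at least $1-1/T$, at all times
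\[
\norm{V^{-1}\bm s-\bth^*}_V\le\beta+\eps\sqrt T+\sqrt{2\log T+d\log(1+T)}\le2\beta .
\]
The complementary event costs at most $1$. On this event $\norm{V^{-1}\bm s}\le3$, so the projection has no effect, and $0\le f(\bx)-\langle\bth^*,\bx\rangle\le4\norm{M\bx}$ for all $\bx$. The regret of a play round is then at most
\[
\max U_t-U_t(\ba_t)+2\eps+4\beta\norm{\bm z_t}_{(V^\circ)^{-1}} .
\]

By the determinant bound in Lemma \ref{lem:aps}, there are $\tO(d)$ transmissions, each lasting $\tO(d^2)$ rounds. The first rounds of the blocks cost $O(\sqrt T)$ in total. Only $\tO(d)$ blocks end with $\det V>2\det V^\circ$, and their play rounds cost $\tO(d\sqrt T)$. Throughout every other block, $V^\circ\preceq V$ and $\det V\le2\det V^\circ$, which imply $V\preceq2V^\circ$. By Cauchy--Schwarz and Lemma \ref{lem:aps}, the last term in the display sums over these blocks to $\tO(\beta\sqrt{dT})=\tO(d\sqrt T+\eps\sqrt d\,T)$.
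\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:B}}]
With fresh seeds, Lemmas \ref{lem:rule} and \ref{lem:ucb} bound the regret of the first $n\le T$ rounds by the $\tO(\cdot)$ term of the theorem. We count the key needed for these rounds. Apply Lemma \ref{lem:key}(a) with input $(U^1_t,\dots,U^m_t)$ and output $\ba_t$. Outside play rounds, use zero tables as input and discard the output. Then $|Z|\le(1+1/\eps)^{mN}$ and $|Y|=N$.

Call a round \emph{exceptional} if its output lies outside the set of size $K^{m-1}$ from Lemma \ref{lem:rule}. This has conditional probability at most $q=2\sqrt{17\eps\rho^*}$. The number $X$ of exceptional rounds therefore satisfies $\E e^X\le e^{2qT}$, so $\PP(X>k)\le1/T$ for $k=\lceil2qT+\log T\rceil$.

Fix the environment's randomness. The output is a deterministic function of input and seed, so $e^{-\iota_n}$ is the probability of the realized output sequence. At most $e^{n\rho^*}(TN+1)^k$ sequences have $X\le k$, since such a sequence is specified by at most $k$ pairs of a round and an output, and by one of $K^{m-1}$ choices in every other round. Hence $\PP(\iota_n>\Lambda)\le2/T$ for
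\[
\Lambda=n\rho^*+k\log(TN+1)+\log T .
\]
With $\delta=1/T$, using the list adds at most $3$ to the regret. Since $\log N\le2\rho^*$ and $\rho^*\ge\log 2$, the logarithm of the list size is at most $\rho^*(n+n')$, where $n'=\tO(1+qT)$ does not depend on $n$. Take $n=\min\{T,\lfloor H/\rho^*-n'\rfloor\}$, or $n=0$ if this is negative. The remaining rounds cost at most $T-n\le(T-H/\rho^*)_++n'+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:succ}}]
Run Algorithm \ref{alg:B} with a different rule in the play rounds. With successive moves, player $i$ finds the joint action that maximizes $U^i_t$ among those extending $a_1,\dots,a_{i-1}$, and plays its own coordinate. The best value of $U_t$ that is still reachable drops by at most $34\eps$ per player. So $\max U_t-U_t(\ba_t)\le34m\eps$, and Lemma \ref{lem:ucb} gives the first bound.

Without context errors, run the algorithm with parameter $\eps=1/(2T\rho^*)$. All the tables $U^i_t$ coincide, and the players choose their lexicographically first maximizer. Then $\max U_t-U_t(\ba_t)\le34\eps$, and Lemma \ref{lem:ucb} gives the second bound.
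\end{proof}

\end{document}
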